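\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\bigO}{\mathcal{O}}

\title{A nearly conserved quantity for greedy and self-confident players
under weak selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The organizer of a public goods game may keep an unequal share of the goods and
may also hesitate to copy others. Wang, Zhu, and Szolnoki found the synergy factor
above which weak selection favors cooperation among such players on a periodic
square lattice. This work gives a short, self-contained proof of their formula.
Adding one explicit quadratic form to the number of cooperators cancels its drift
to first order in the selection strength. The fixation probability then follows by
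comparing the initial and final values of the sum, without mutation, identity by
descent, or coalescing random walks. The proof covers every allocation weight and
every self-confidence weight below one, on any fixed finite connected regular graph
with at least three vertices and equally many triangles at each vertex. The
threshold is the same for one cooperator and for any mixed population in which the
cooperators are placed uniformly at random.
\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}\itemsep0pt
\item Proving the weak-selection threshold by two one-step calculations
\item No earlier result on fixation or genealogy is required
\item The full-cooperation value of one quadratic form decides the outcome
\end{itemize}

\section{Introduction}\label{sec_intro}
Cooperation can survive in a structured population because players who copy their
neighbors tend to meet their own kind~\cite{ohtsuki}. In the spatial public goods
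game, the strength of this effect depends on how the goods are shared and on how
readily strategies are copied~\cite{su,inertia}. Wang, Zhu, and
Szolnoki~\cite{source} combined the two aspects. In their model, the organizer of a
group receives a fraction $w_L$ of its goods, and an updating player gives weight
$w_R$ to its own strategy. Their main result is the critical synergy factor
$r^\star$ above which weak selection favors a single cooperator on a finite square
lattice.

Exact thresholds of this kind were first obtained on highly symmetric
graphs~\cite{taylor,allen14}, and they are usually derived in two stages. A
perturbation theorem expresses the effect of selection through correlations of the
neutral process, and these correlations are then found by tracing ancestry.
Ref.~\cite{source} takes a birth and death criterion from Ref.~\cite{nowak10} for
the first stage, and a low-mutation formula for identity by descent from
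Ref.~\cite{allen14} for the second. Coalescent theory handles arbitrary
graphs~\cite{allen17,mcavoy21} and has been applied to public goods
games~\cite{wangsu}; Ref.~\cite{review} is a recent survey. The linear system behind
this theory has a diagonal constraint, which reduces to one scalar unknown on
vertex-transitive graphs~\cite{mcavoy26}.

The work closest to ours is that of Chen~\cite{chen} and of Chen, McAvoy, and
Nowak~\cite{cmn} on the donation game on regular graphs. Chen proved an expansion of
fixation probabilities around the voter model and showed that the threshold does not
depend on the number of randomly placed cooperators. Ref.~\cite{cmn} combines this
expansion with three voter-model time integrals, evaluated with coalescing random
walks and an identity for the product of the two strategy frequencies. The resulting
first-order term is quadratic in the initial configuration.

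Here we write down a suitable quadratic form at the outset and verify it in a single
update, which replaces both stages. The general devices are classical. Martingales
have been used for fixation on graphs with constant fitness~\cite{monk}, and
correcting an observable so as to cancel its drift is the perturbed test function
method~\cite{kushner}. Our contribution is to notice that, in this model, the
correction can be read off from the factorization $I-Q^2=(I-Q)(I+Q)$, where $Q$ is
the neutral copying matrix. No correlation has to be computed and no linear system
has to be solved. None of the cited results is used in the proof.

Section~\ref{sec_model} defines the model, and Section~\ref{sec_cond} contains the
whole proof of the threshold. Section~\ref{sec_comp} deduces how the threshold
depends on the two weights. Section~\ref{sec_num} compares it with published values,
and Section~\ref{sec_concl} concludes.

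\section{Model}\label{sec_model}
The $N\geq3$ agents occupy a finite, connected, simple graph of degree $k$, in which
every vertex lies in the same number of triangles. The $L\times L$ periodic lattices
of Ref.~\cite{source}, with $L\geq 3$ and with the von~Neumann ($k=4$) or Moore
($k=8$) neighborhood, are examples. Let $P_{ij}=1/k$ if $i$ and $j$ are neighbors,
and $P_{ij}=0$ otherwise. The matrix $P$ is symmetric, and $P\one=\one$ for the
all-ones vector $\one$. By the triangle assumption, the three-step return probability
$p^{(3)}=(P^3)_{ii}$ does not depend on $i$.

Agent $i$ organizes the group $\Omega_i$, which consists of $i$ and its neighbors and
has $G=k+1$ members. Membership, allocation, and copying are described by
\begin{equation}\label{eq_mat}
B=I+kP,\qquad Q_L=w_LI+(1-w_L)P,\qquad Q_R=w_RI+(1-w_R)P,
\end{equation}
where $0\leq w_L\leq1$ and $0\leq w_R<1$. At $w_R=1$ no strategy ever changes, so
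that value is understood only as a limit of the threshold.

A state is a vector $s\in\{0,1\}^N$, with $s_i=1$ for cooperation and $s_i=0$ for
defection. A cooperator pays $c>0$ in each of its groups, and contributions are
multiplied by the synergy factor $r$. Hence $\Omega_i$ produces $rc\,(Bs)_i$. The
organizer keeps the fraction $w_L$, and each other member gets the fraction
$(1-w_L)/k$. Averaging each agent's net income over its $G$ groups gives the payoff
vector
\begin{equation}\label{eq_pay}
\pi=Hs,\qquad H=c\Bigl(\frac rG\,Q_LB-I\Bigr).
\end{equation}
In each step, a uniformly chosen agent $i$ adopts the strategy of agent $j$, possibly
$j=i$, with probability
\begin{equation}\label{eq_W}
W_{ij}=\frac{(Q_R)_{ij}\,e^{\delta\pi_j}}{\sum_\ell (Q_R)_{i\ell}\,e^{\delta\pi_\ell}}.
\end{equation}
These are Eqs.~(1) and (2) of Ref.~\cite{source} in matrix notation. Weak selection
means $\delta\to0^+$ with the graph and all other parameters fixed. Since there are
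finitely many states, all $\bigO$-terms below are uniform in the state.

\section{Theoretical analysis}\label{sec_theo}
Let $\rho(s)$ be the probability of reaching full cooperation $\one$ from $s$, and
let $\rho_C$ be its average over all states with $N_C$ cooperators, where $0<N_C<N$.
Cooperation is \emph{favored} if $\rho_C>N_C/N$ for all sufficiently small
$\delta>0$, and \emph{disfavored} if the opposite strict inequality holds for all
such $\delta$. The calculation in Ref.~\cite{source} concerns $N_C=1$.

\subsection{The threshold for cooperation success}\label{sec_cond}
We write $\E_s[\Delta f]$ for the expected change of a function $f$ in one step from
state $s$, and begin with the number of cooperators $n(s)=\sum_i s_i$.
Expanding Eq.~\eqref{eq_W} gives
\[
W_{ij}=(Q_R)_{ij}\bigl[1+\delta\pi_j-\delta(Q_R\pi)_i\bigr]+\bigO(\delta^2).
\]
Because $Q_R$ is symmetric with unit row and column sums,
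\begin{align}
N\,\E_s[\Delta n]=\sum_{i,j}W_{ij}s_j-n(s)
&=\delta\bigl[s\T\pi-(Q_Rs)\T Q_R\pi\bigr]+\bigO(\delta^2)\nonumber\\
&=\delta\,s\T(I-Q_R)(I+Q_R)Hs+\bigO(\delta^2).\label{eq_dn}
\end{align}

Next we cancel this drift. The matrix $(I+Q_R)H$ is a polynomial in $P$ of degree at
most three. It is therefore symmetric, and all its diagonal entries have a common
value $m$, since those of $I,P,P^2,P^3$ are $1,0,1/k,p^{(3)}$. Subtract $m$ from
every entry and define
\begin{equation}\label{eq_K}
K=(I+Q_R)H-m\one\one\T,\qquad q(s)=\tfrac12\,s\T Ks=\sum_{i<j}K_{ij}s_is_j.
\end{equation}
As $K$ has zero diagonal, $q$ changes by exactly $(s_j-s_i)(Ks)_i$ when $i$ copies
$j$. Thus
\begin{align}
N\,\E_s[\Delta q]=\sum_{i,j}W_{ij}(s_j-s_i)(Ks)_i
&=-s\T(I-Q_R)Ks+\bigO(\delta)\nonumber\\
&=-s\T(I-Q_R)(I+Q_R)Hs+\bigO(\delta),\label{eq_dq}
\end{align}
where the last step uses $(I-Q_R)\one=\zero$. Eqs.~\eqref{eq_dn} and \eqref{eq_dq}
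show that
\begin{equation}\label{eq_phi}
\Phi=n+\delta q\qquad\text{satisfies}\qquad \E_s[\Delta\Phi]=\bigO(\delta^2).
\end{equation}

This error accumulates only until the time $\tau$ at which the population is absorbed
in $\zero$ or $\one$. For $0\leq\delta\leq1$, any given agent copies any given
neighbor in the next step with probability at least some $\varepsilon>0$, independent
of $\delta$ and $s$. Every mixed state has a defector next to a cooperator, so
absorption occurs within $N$ steps with probability at least $\varepsilon^N$. Hence
$\E[\tau]\leq N\varepsilon^{-N}$. Summing Eq.~\eqref{eq_phi} over the steps before
$\tau$, we see that the expected final value of $\Phi$ differs from its initial value
by $\bigO(\delta^2)\,\E[\tau]=\bigO(\delta^2)$. Since $\Phi(\zero)=0$, this says
\begin{equation}\label{eq_stop}
\rho(s)\,\bigl[N+\delta q(\one)\bigr]=n(s)+\delta q(s)+\bigO(\delta^2).
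\end{equation}
A single cooperator has $n(s)=1$ and $q(s)=0$, wherever it is placed. It is therefore
favored if $q(\one)<0$ and disfavored if $q(\one)>0$.

It remains to evaluate $q(\one)$. The entry $(P^tB)_{ii}$ is the probability that a
$t$-step random walk from $i$ ends in $\Omega_i$. For $t=0,1,2$ it equals
$1,1,1-\theta$, where
\begin{equation}\label{eq_theta}
\theta=1-\frac1k-kp^{(3)}
\end{equation}
is the probability of being outside the group after two steps. Now $(I+Q_R)Q_L$ is a
combination of $I,P,P^2$ whose coefficients sum to $2$, and the coefficient of $P^2$
is $(1-w_L)(1-w_R)$. Consequently,
\[
m=\frac{rc}{G}\bigl[2-\theta(1-w_L)(1-w_R)\bigr]-c\,(1+w_R).
\]
Every row of $(I+Q_R)H$ sums to $2c(r-1)$, so
$q(\one)=\frac N2\,[2c(r-1)-Nm]=-\frac{Nc}{2}\,S$, with
\begin{equation}\label{eq_S}
S=\frac{rD}{G}-(N-2+Nw_R),\qquad D=2(N-G)-N\theta(1-w_L)(1-w_R).
\end{equation}
If $N_C$ cooperators are placed uniformly, each product $s_is_j$ with $i\neq j$ has
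mean $\frac{N_C(N_C-1)}{N(N-1)}$, so the mean of $q(s)$ is this number times
$q(\one)$. Averaging Eq.~\eqref{eq_stop} gives
\begin{equation}\label{eq_rho}
\rho_C=\frac{N_C}{N}+\delta\,\frac{N_C(N-N_C)}{2N(N-1)}\,cS+\bigO(\delta^2).
\end{equation}

Before solving $S>0$ for $r$, we check the sign of $D$. Eq.~\eqref{eq_theta} gives
$\theta\leq1-1/k$. Also $\theta\leq(N-G)/k$, because $N-G$ vertices lie outside a
group and every entry of $P^2$ is at most $1/k$. Therefore
$N\theta=(N-G)\theta+G\theta\leq(N-G)(1-1/k+G/k)=2(N-G)$, and $D\geq0$. We have
proved the following.

\medskip\noindent
\emph{In the model of Section~\ref{sec_model}, for every $0<N_C<N$, weak selection
favors cooperation if $r>r^\star$ and disfavors it if $r<r^\star$, where}
\begin{equation}\label{eq_main}
\boxed{\;r^\star=\frac{G\,(N-2+Nw_R)}{2(N-G)-N\theta(1-w_L)(1-w_R)}\;}
\end{equation}
\emph{and $r^\star=+\infty$ if the denominator vanishes. The first-order term of
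$\rho_C$ is positive if and only if $r>r^\star$, and it is zero at $r=r^\star$.}
\medskip

To obtain the form printed in Ref.~\cite{source}, multiply the numerator and the
denominator by $G-1$. Using $(G-1)\theta=G-2-(G-1)^2p^{(3)}$ and
$2(G-1)(N-G)=N(G-2)+(N+2-2G)G$, we get
{\small
\[
r^\star=\frac{(N-2+Nw_R)(G-1)G}
{N(G-1)^2(1-w_L)(1-w_R)p^{(3)}+N(G-2)(w_L-w_Lw_R+w_R)+(N+2-2G)G}.
\]}%
Table~\ref{tb_lat} specializes the result to square lattices, with $\theta$ taken
from Appendix~\ref{sec_app}.

\begin{table}[h]
\centering
\caption{The critical synergy factor on the periodic square lattice with $L\geq4$.
Here $u=(1-w_L)(1-w_R)$, and the limit $N\to\infty$ is taken after
$\delta\to0^+$.}\label{tb_lat}
\medskip
\begin{tabular}{lcccc}
\toprule
Neighborhood & $G$ & $\theta$ & $r^\star$ & $N\to\infty$\\
\midrule
von Neumann & $5$ & $3/4$ & $\dfrac{20(N-2+Nw_R)}{N(8-3u)-40}$ &
$\dfrac{20(1+w_R)}{8-3u}$\\[3ex]
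Moore & $9$ & $1/2$ & $\dfrac{18(N-2+Nw_R)}{N(4-u)-36}$ &
$\dfrac{18(1+w_R)}{4-u}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The competition between the two weights}\label{sec_comp}
The qualitative findings of Ref.~\cite{source} follow quickly from
Eq.~\eqref{eq_main}, together with the lattice sizes for which they hold. In this
subsection we assume $0<N\theta<2(N-G)$, so that $D>0$ for all weights. By
Appendix~\ref{sec_app}, this covers both lattices for all $L\geq3$, except the
$3\times3$ Moore lattice.

Raising $w_L$ increases $D$ and leaves the numerator unchanged. Self-allocation thus
strictly lowers $r^\star$. For self-confidence, differentiation gives
\begin{equation}\label{eq_dwR}
\frac{\partial r^\star}{\partial w_R}
=\frac{2GN}{D^2}\bigl[N-G-(N-1)\theta(1-w_L)\bigr].
\end{equation}
This is positive for every $w_L$ exactly when
\begin{equation}\label{eq_size}
(N-1)\theta<N-G,
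\end{equation}
which on either lattice means $L\geq5$.

Now let $w_L=w_R=w$. The derivative $dr^\star/dw$ is $G\theta/D^2$ times
\[
(N-2+Nw)^2-4(N-1)^2+\frac{2N(N-G)}{\theta}.
\]
This expression increases with $w$ and is positive at $w=1$. It is negative at $w=0$
exactly when $(3N-4)\theta>2(N-G)$. In that case $r^\star$ first falls and then
rises, with its minimum at
\begin{equation}\label{eq_w0}
w_0=\frac1N\left(\sqrt{4(N-1)^2-\frac{2N(N-G)}{\theta}}-(N-2)\right),
\end{equation}
which is the optimal weight of Ref.~\cite{source}. Otherwise $r^\star$ increases
throughout. The interior minimum exists on every von~Neumann lattice, and on the
Moore lattice only for $L=4$ and $L=5$.

Finally, the two ends of the diagonal differ by
\begin{equation}\label{eq_ends}
r^\star\big|_{w\to1}-r^\star\big|_{w=0}
=\frac{GN\,[N-G-(N-1)\theta]}{(N-G)\,[2(N-G)-N\theta]}.
\end{equation}
Self-confidence therefore outweighs self-allocation at the far end exactly when
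Eq.~\eqref{eq_size} holds. All lattice sizes simulated in Ref.~\cite{source} meet
this condition, but it cannot be dropped. On the $4\times4$ von~Neumann lattice, the
threshold is $7$ at $w=0$ and tends to $75/11<7$ as $w\to1$.

\section{Numerical comparison}\label{sec_num}
The simulations in Ref.~\cite{source} start from a random assignment with about half
of the agents cooperating. If each strategy is drawn by an independent fair coin,
then $N_C(N-N_C)$ has mean $N(N-1)/4$. Eq.~\eqref{eq_rho}, which holds trivially for
$N_C=0$ and $N_C=N$, then gives the fixation probability
\[
\frac12+\frac{\delta cS}{8}+\bigO(\delta^2).
\]
Hence the same threshold applies to this initial condition.

As a check on the algebra, take $N=25$ and $w_L=w_R=0,\ 0.3,\ 0.6$.
Eq.~\eqref{eq_main} gives $r^\star\approx5.4118$, $4.9493$, $5.1351$ for the
von~Neumann neighborhood, and $r^\star\approx10.6154$, $10.6087$, $11.4000$ for the
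Moore neighborhood. These agree with the values that Ref.~\cite{source} tested by
Monte Carlo simulation. We have run no new simulations.

\section{Conclusion}\label{sec_concl}
The critical synergy factor of Wang, Zhu, and Szolnoki follows from one approximate
conservation law. The drift in the number of cooperators contains the factor $I-Q_R$,
and neutral copying produces the same factor, with the opposite sign, from any
quadratic form with zero diagonal. When the required matrix has a constant diagonal,
that diagonal can be removed without affecting the cancellation. What is left is to
find one row sum and one diagonal entry.

The argument also shows where the two traits act. The row sum records total income
and does not depend on either weight. The diagonal entry records what a cooperator's
action returns to itself and to those it may copy, and the allocation weight enters
it only through $\theta(1-w_L)(1-w_R)$. The proof uses the linearity of payoffs and
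the constant diagonal in an essential way, so it does not replace coalescent methods
for nonlinear games or general heterogeneous graphs.

\appendix
\section{Von Neumann and Moore neighborhoods}\label{sec_app}
We find $\theta$ by counting the second steps that leave $\Omega_i$.

For the von~Neumann neighborhood with $L\geq4$, only a reversal of the first step
stays in the group. Thus $\theta=3/4$, $p^{(3)}=0$, and
$2(N-G)-N\theta=5N/4-10>0$. For $L=3$, repeating the first step also stays in the
group, so $\theta=1/2$ and $2(N-G)-N\theta=7/2$.

For the Moore neighborhood with $L\geq4$, the group is a $3\times3$ block. Three
steps leave it from each of the four side cells, and five from each of the four
corners. Thus $\theta=(12+20)/64=1/2$, $p^{(3)}=3/64$, and
$2(N-G)-N\theta=3N/2-18>0$. For $L=3$ the graph is complete, so $\theta=D=0$ and
cooperation is disfavored for every $r$.

\end{document}
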